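# On the Selection Consistency of a Penalized Quasi-Likelihood Information Criterion: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hui (2021) proposed a penalized quasi-likelihood information criterion for generalized linear mixed models, and stated that it is selection consistent for a wide range of random effects penalties, however slowly the cluster sizes grow. We give two counterexamples to that statement, reading its conditions as the main text describes them. It therefore cannot be proved at full strength, and we give a short, self-contained proof of a corrected version. We assume a log-likelihood that is concave in the linear predictor, and precise forms of the original regularity conditions. Underfitted models are then excluded over the whole original range of penalties and growth rates. Overfitted models are excluded if, in addition, the penalty per random effect coefficient has lower limit greater than one and a growth condition holds. For regular designs, this condition essentially asks that cluster sizes grow faster than the number of clusters. Within the class of models and estimators considered, the constant one is exact and the growth condition is sharp up to a logarithmic factor.

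**Keywords:** concavity; incidental parameters; model selection; one-step estimator; random effects

## 1 Introduction

Selecting fixed and random effects jointly in a generalized linear mixed model means fitting many candidates, most of which have an intractable marginal likelihood. Penalized quasi-likelihood estimation (Breslow and Clayton, 1993) avoids the integration, and Hui (2021) used it to construct a fast information criterion, QIC. The main result of that article, its Theorem 2, states that QIC selects the true model with probability tending to one. The development there starts from estimation consistency of the coefficients, and imposes regularity conditions at the pseudo-true parameters of every candidate.

Large sample theory for penalized quasi-likelihood in independent cluster models is given by Hui et al. (2017) and Ning et al. (2026). The latter allow arbitrary working covariance matrices with bounded inverses. In their conditional regime, they also require cluster sizes to grow faster than the number of clusters. Comparable restrictions are familiar for likelihood ratios in growing dimension (Portnoy, 1988; Andresen and Spokoiny, 2014). It is also known that a constant penalty can be consistent when the difference in dimension diverges (Stone, 1979), and that incidental parameters (Neyman and Scott, 1948) can make standard criteria inconsistent (Lee and Phillips, 2015).

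In this article, we show that the stated theorem fails in two ways. It allows penalties too small to exclude a spurious random effect, and clusters too small to exclude a spurious fixed effect. Our positive result is therefore narrower than the original. It assumes a concave log-likelihood, penalties with lower limit above one, and a growth condition on the design. It retains multiple sets of random effects growing at different rates, and it includes the recommended log-log penalty.

The proof compares all fits with a single explicit point, obtained by one Fisher scoring step from the truth within the true model. Concavity bounds how far any overfitted model can rise above this point, and the score equation shows that the fitted true model essentially reaches it. We therefore need no consistency theorem for the coefficients, no analysis of the covariance update, and no information about the estimates in overfitted models. One-step approximation (Le Cam, 1956) and the use of concavity to extend local bounds (Hjort and Pollard, 1993) are classical ideas. No result of Hui (2021) is used.

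Our references to Hui (2021) follow the manuscript version of its main text. We have not seen its supplement, which contains the proofs and Conditions (C2')–(C5'). We take those conditions to be the analogues of (C2)–(C5) for candidate models, as the main text describes them.

## 2 Generalized Linear Mixed Models

There are $N$ responses, an $N\times p_F$ fixed effects matrix $X$, and $J$ independent sets of random effects. Set $j$ partitions the observations into $n_j$ clusters of size $m_j=N/n_j$. Its $k$th cluster has coefficients $b_{jk}\sim\mathcal N(0,\Sigma_j)$ of dimension $p_{Rj}$, independently over $k$, and a model matrix $Z_{jk}$ that vanishes outside the cluster. Put $Z_j=(Z_{j1}\ldots Z_{jn_j})$ and $p_R=\sum_j n_jp_{Rj}$.

Given the random effects, the responses are independent with densities $\exp[\phi^{-1}\{y_i\vartheta_i-a(\vartheta_i)\}+c(y_i,\phi)]$. A known link connects their means to $\eta=X\beta+\sum_jZ_jb_j$. As in the original theory, $\phi$ is known. We write $\ell(\eta)=\sum_i\ell_i(\eta_i)$ for the conditional log-likelihood, and mark true parameters and realized random effects with a subscript zero.

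A candidate model $\mathcal M$ retains the fixed intercept and a subset of the other fixed and random effect covariates. Let $A(\mathcal M)$ consist of the retained columns of $(X,Z_1,\ldots,Z_J)$, and let $L(\mathcal M)$ be its column space. The true model $\mathcal M_0$ retains the covariates with non-zero coefficient or variance, so that $\eta_0=A(\mathcal M_0)\theta_0$, where $\theta_0$ collects their fixed and random coefficients. We call $\mathcal M$ overfitted if $\mathcal M\supsetneq\mathcal M_0$, and underfitted if $\mathcal M\not\supseteq\mathcal M_0$.

## 3 Penalized Quasi-Likelihood Estimation

### 3.1 Set-up

Given matrices $\hat\Sigma_j(\mathcal M)$, the estimate of $\theta=(\beta^\top,b^\top)^\top$ maximizes

$$\ell\{A(\mathcal M)\theta\}-\frac12\sum_{j,k}b_{jk}^\top\hat\Sigma_j(\mathcal M)^{-1}b_{jk}.\tag{1}$$

We take the estimates to exist with probability tending to one, and write $\hat\eta(\mathcal M)$ for the fitted linear predictor. Hui (2021) alternates this maximization with the update

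$$\hat\Sigma_j\Leftarrow n_j^{-1}\sum_k\{(Z_{jk}^\top\hat WZ_{jk}+\hat\Sigma_j^{-1})^{-1}+\hat b_{jk}\hat b_{jk}^\top\}\tag{2}$$

until convergence. Here $\hat W$ is a diagonal weight matrix, with entries $a''(\hat\vartheta_i)$ when $\phi=1$. Subject to Condition (A3) below, our positive results allow the covariance matrices to come from (2), to be estimated in another way, or to be fixed working matrices.

### 3.2 The Gain from Overfitting

Let $\|\cdot\|$ denote the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Fix any $\rho>0$, and define

$$e_i=\ell_i'(\eta_{0i}),\qquad w_i=\mathrm{var}(e_i\mid b_0),\qquad M_i=\max_{r=1,2,3}\ \sup_{|t-\eta_{0i}|\le\rho}|\ell_i^{(r)}(t)|,$$

$$\kappa=\max_i\{1+w_i^{-1}+E(M_i^8\mid b_0)\}.$$

Let $\lambda$ be the smallest non-zero eigenvalue of $A(\mathcal M)^\top A(\mathcal M)$ over all $\mathcal M\supseteq\mathcal M_0$. We use the following conditions.

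**(A1)** The quantities $J$, $p_F$, $p_{Rj}$, $\beta_0$ and $\Sigma_{0j}$ are fixed, every $n_j\to\infty$, $p_R=o(N)$, and the entries of the model matrices are uniformly bounded.

**(A2)** Each $\ell_i$ is concave and three times continuously differentiable on $\mathbb R$.

**(A3)** For the true model, $\|\hat\Sigma_j(\mathcal M_0)^{-1}\|=O_p(1)$ for every $j$.

**(A4)** For every fixed $c>0$, $\kappa^cp_R/\lambda=o_p(1)$.

Condition (A1) is taken from the original (C1)–(C3). Condition (A3) is the hypothesis on the covariance matrices in Theorem 1 of Hui (2021), imposed here in probability and only on $\mathcal M_0$. The concavity in (A2) is automatic for canonical links, and holds for some others, including the log link for gamma responses.

Condition (A4) is new. To interpret it, let $\Pi$ be the sum of the orthogonal projections onto the column spaces of $X(\mathcal M),Z_1(\mathcal M),\ldots,Z_J(\mathcal M)$. The original (C3) bounds the eigenvalues of $N^{-1}X^\top X$ and $m_j^{-1}Z_j^\top Z_j$ below by some $c_0>0$, which gives $A(\mathcal M)A(\mathcal M)^\top\succeq c_0(\min_jm_j)\Pi$. Call the design *regular* if (C3) holds and the non-zero eigenvalues of $\Pi$ stay away from zero for all $\mathcal M\supseteq\mathcal M_0$. Exact collinearity, as between nested random intercepts, is allowed. For a regular design, $p_R/\lambda=O(\max_jn_j/m_j)$.

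For normal responses with the identity link and gamma responses with the log link, $\kappa$ is constant. A regular design then satisfies (A4) if every $n_j/m_j\to0$. For Poisson and binomial responses with canonical links,

$$\log\kappa=O(1+\max_i|\eta_{0i}|)=O_p\{(\log p_R)^{1/2}\},$$

so it suffices that $n_j^{1+\delta}=O(m_j)$ for some $\delta>0$ and every $j$.

**Proposition 1.** *Assume (A1)–(A4). Let $\mathcal M\supseteq\mathcal M_0$ and $d=\dim L(\mathcal M)-\dim L(\mathcal M_0)$. Then*

$$2\Big[\sup_{\eta\in L(\mathcal M)}\ell(\eta)-\ell\{\hat\eta(\mathcal M_0)\}\Big]\le\{1+o_p(1)\}d+O_p(d^{1/2}+1).$$

Complete proofs appear in the Supplementary Material below. Because the supremum is unpenalized, the bound applies however the larger model is fitted, even with a singular covariance estimate.

## 4 The Information Criterion

For penalties $\gamma_j>0$, the criterion is

$$\mathrm{QIC}(\mathcal M)=-2\ell\{\hat\eta(\mathcal M)\}+\log(N)\dim\{\hat\beta(\mathcal M)\}+\sum_j\gamma_j\dim\{\hat b_j(\mathcal M)\}.$$

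Theorem 2 of Hui (2021) asserts consistency whenever $n_{\min}^{-1}\log(n_{\max})=o(\gamma_j)$ and $\gamma_j=o(m_j)$, with no lower bound on the rate at which $m_j\to\infty$. The recommended choice is $\gamma_j=\log\log m_j$.

Proposition 1 points to a different lower bound. A spurious random effect in set $j$ costs $\gamma_jn_j$ and gains at most about $n_j$, so it is enough for $\gamma_j$ to stay above one.

## 5 Selection Consistency

To handle underfitting, we retain the original assumption that an underfitted fit approaches a pseudo-true value with a smaller average log-likelihood.

**(A5)** For every underfitted $\mathcal M$, there are a possibly random vector $\eta_0(\mathcal M)$ and a constant $c(\mathcal M)>0$ such that $\|\hat\eta(\mathcal M)-\eta_0(\mathcal M)\|^2=o_p(N)$, $\|\nabla\ell\{\eta_0(\mathcal M)\}\|^2=O_p(N)$, and

$$N^{-1}[\ell(\eta_0)-\ell\{\eta_0(\mathcal M)\}]=c(\mathcal M)+o_p(1).$$

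The first requirement is the defining property of the pseudo-true values in Hui (2021), understood in mean square over clusters. The second is automatic for the four response types above when, as assumed there, the pseudo-true predictors are normal with bounded means and variances. The third is the original (C6). We have dropped its quadratic penalties, whose expectations are at most $p_R=o(N)$.

We use the sign given in the verbal description of (C6). Its displayed formula has the opposite sign, which would make the original theorem vacuous. Indeed, for the intercept-only model, $\exp[\ell\{\eta_0(\mathcal M)\}-\ell(\eta_0)]$ has expectation at most one. By Markov's inequality, its logarithm divided by $N$ cannot have a positive limit.

**Lemma 1.** *Assume (A1)–(A3).*

- *If (A5) holds and $\gamma_j=o(m_j)$ for all $j$, then with probability tending to one, $\mathrm{QIC}(\mathcal M)>\mathrm{QIC}(\mathcal M_0)$ for every underfitted $\mathcal M$.*
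- *If (A4) holds and $\liminf\gamma_j>1$ for all $j$, then with probability tending to one, $\mathrm{QIC}(\mathcal M)>\mathrm{QIC}(\mathcal M_0)$ for every overfitted $\mathcal M$.*

The first part needs neither (A4) nor a lower bound on the penalties. Every model other than $\mathcal M_0$ falls under one of the two parts, which gives the corrected theorem.

**Theorem 1.** *Assume (A1)–(A5), and that $\liminf\gamma_j>1$ and $\gamma_j=o(m_j)$ for all $j$. If $\hat{\mathcal M}$ minimizes QIC, then $\mathrm{pr}(\hat{\mathcal M}=\mathcal M_0)\to1$.*

## 6 Counterexamples

### 6.1 General Design

Both settings are balanced independent cluster models with $J=1$ and $\phi=1$. We drop the subscript $j$ and let $n,m\to\infty$. Each setting satisfies the original (C1)–(C3) and has exactly one overfitted candidate, $\mathcal M_1$. Write $\Delta=\mathrm{QIC}(\mathcal M_1)-\mathrm{QIC}(\mathcal M_0)$. The true model is not selected when $\Delta<0$.

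### 6.2 Setting 1: Small Penalties

Take normal responses with the identity link, $X=1_N$, $\beta_0=0$, and an even $m\ge n$. The candidate random effects are an intercept and a slope for a covariate $z$, which equals one on half of each cluster and zero on the rest. The true covariance matrix is $\mathrm{diag}(1,0)$.

Here $a''=1$ and $a'''=0$, so the original (C4) and (C5) hold at every parameter value. The model with no random effects has $\eta_0(\mathcal M)=0$ and $c(\mathcal M)=1/2$. The model with only the slope has pseudo-true predictor $z_i\eta_{0i}$ and $c(\mathcal M)=1/4$.

**Proposition 2.** *In Setting 1, $\liminf\mathrm{pr}(\Delta<0)\ge1/2$ in each of the following cases:*

*(a) $\gamma=o(n^{-1/2})$, and the covariance estimates are limits of (2) from positive definite starting values;*

*(b) $\gamma\le1$, and the covariance matrices are fixed positive definite working matrices.*

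The original theorem allows $\gamma=n^{-3/4}$, so part (a) contradicts it for the original estimator. In part (b), Conditions (A1)–(A5) all hold if $n/m\to0$. Hence the constant one in Theorem 1 cannot be lowered.

### 6.3 Setting 2: Slowly Growing Clusters

Take exponential responses with the log link, so that $\ell_i(t)=-y_ie^{-t}-t$. Let $m=3s$, and let $z$ take each of the values $-1,0,1$ exactly $s$ times per cluster. The largest candidate has

$$\eta_i=\beta_1+\beta_2z_i^2+b_kz_i$$

in cluster $k$. The truth is $\beta_1=\beta_2=0$ and $b_{0k}\sim\mathcal N(0,16)$.

The quantities in the original (C4) and (C5) are bounded in probability for each $i$, just as they are for Poisson responses. Since $E\cosh b_{0k}=e^8$, the two models without random effects have $c(\mathcal M)=16/3$ and $c(\mathcal M)=\log\{(1+2e^8)/3\}$.

**Proposition 3.** *In Setting 2, suppose $n/(m\log N)\to\infty$. Let the variance be estimated by (2) from a fixed positive starting value, or held at its true value. Then $\mathrm{pr}(\Delta<0)\to1$ for every choice of $\gamma$.*

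This covers $\gamma=\log\log m$ with $m$ of order $n^{0.3}$, the penalty and growth rate used in the original simulations. Here $\kappa$ is constant and $p_R/\lambda$ has order $n/m$. Thus (A4) cannot be relaxed in general by more than a factor of order $\log N$.

The examples do not show that our restrictions are needed in every special case. For the estimator (2), we do not settle penalties between order $n^{-1/2}$ and one. Nor do we settle whether (A4) can be weakened for canonical links.

## Supplementary Material

### S.1 Proof of Proposition 1

Expectations in this proof are conditional on $b_0$. Write $x\lesssim x'$ if $x\le C\kappa^cx'$ for constants $C$ and $c$, and put $\epsilon=p_R/\lambda$. By (A4) and Markov's inequality, a non-negative variable with expectation $\lesssim\epsilon$ is $o_p(1)$, even after multiplication by a fixed power of $\kappa$.

Choose a matrix $U$, with rows $u_i^\top$, whose columns form a basis of $L(\mathcal M)$ satisfying $\sum_iw_iu_iu_i^\top=I$. Arrange that all but the last $d$ columns span $L(\mathcal M_0)$, and let $P$ be the projection that sets the last $d$ coordinates to zero. Define

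$$F(t)=\ell(\eta_0+Ut),\qquad \xi=\nabla F(0)=\sum_ie_iu_i,\qquad \xi_0=P\xi,\qquad \xi_1=\xi-\xi_0.$$

The vector $\xi$ has mean zero, identity covariance and dimension $O(p_R)$. The point $\xi_0$ is the Fisher scoring step within the true model.

We have $\|U\|^2\le\kappa$. By the definition of $\lambda$, for every $t$,

$$Ut=A(\mathcal M)\theta\quad\text{for some }\theta\text{ with }\|\theta\|^2\le\kappa\|t\|^2/\lambda.\tag{3}$$

Each row of $A(\mathcal M)$ has a bounded number of non-zero entries, all bounded. Hence (3) gives

$$\max_i\|u_i\|^2\lesssim\lambda^{-1},\qquad \sum_i\|u_i\|^4\le\max_i\|u_i\|^2\,\mathrm{tr}(U^\top U)\lesssim\epsilon.\tag{4}$$

Finally, put $\chi_i=\ell_i''(\eta_{0i})+w_i$, which has mean zero by the information identity.

*Step 1: the Hessian.* We show that

$$\zeta=\sup_{\|t\|\le1+3\|\xi\|}\|\nabla^2F(t)+I\|=o_p(1).\tag{5}$$

On this ball, $|u_i^\top t|\le\omega=(1+3\|\xi\|)\max_i\|u_i\|$, and $E\omega^2\lesssim\epsilon$. We may therefore work on the event $\omega\le\rho$, where the mean value theorem gives

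$$\zeta\le\Big\|\sum_i\chi_iu_iu_i^\top\Big\|_F+\omega\Big\|\sum_i(M_i-EM_i)u_iu_i^\top\Big\|_F+\omega\kappa^2.$$

Both sums have independent centred terms, so their squared Frobenius norms have expectation $\lesssim\sum_i\|u_i\|^4\lesssim\epsilon$. This proves (5).

*Step 2: the gradient.* We show that

$$\|\nabla F(\xi_0)-\xi_1\|=o_p(1).\tag{6}$$

Put $h_{ik}=u_i^\top Pu_k$ and $\delta_i=u_i^\top\xi_0=\sum_kh_{ik}e_k$. Then $h_{ii}\le\|u_i\|^2$ and $\sum_kh_{ik}^2\le\kappa\|u_i\|^2$. By Taylor's theorem, $\ell_i'(\eta_{0i}+\delta_i)$ differs from $e_i-w_i\delta_i+\chi_i\delta_i$ by at most $M_i\delta_i^2$. Multiplying by $u_i$ and summing,

$$\nabla F(\xi_0)-\xi_1=\sum_{i\ne k}\chi_ie_kh_{ik}u_i+U^\top r,\qquad |r_i|\le M_i\delta_i^2+|\chi_ie_i|\,\|u_i\|^2.$$

Two terms of the double sum are orthogonal unless they involve the same unordered pair of indices. Its expected squared norm is therefore $\lesssim\sum_{i,k}h_{ik}^2\|u_i\|^2\lesssim\epsilon$.

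For the remainder, we use the inequality $E(\sum_kc_ke_k)^8\le C(\sum_kc_k^2)^4\max_kEe_k^8$, which holds for independent centred variables with an absolute constant $C$ (Whittle, 1960). It gives $E\delta_i^8\lesssim\|u_i\|^8$. By the Cauchy–Schwarz inequality, the square of the bound on $|r_i|$ has expectation $\lesssim\|u_i\|^4$. Since $\|U^\top r\|^2\le\kappa\|r\|^2$, (6) follows from (4).

*Step 3: the larger model.* Put $R=1+2\|\xi\|$. For every unit vector $v$ and every $x\ge0$,

$$v^\top\nabla F(\xi_0+xv)\le\|\nabla F(\xi_0)\|-(1-\zeta)\min(x,R).\tag{7}$$

This follows from (5) for $x\le R$, and then from concavity for $x>R$. By (6), with probability tending to one the right side is negative for $x\ge R$. Integrating its positive part over $x$ yields

$$2\{\sup F-F(\xi_0)\}\le\frac{\|\nabla F(\xi_0)\|^2}{1-\zeta}\le\{1+o_p(1)\}\|\xi_1\|^2+o_p(1).\tag{8}$$

Now $\|\xi_1\|^2=\sum_{i,k}g_{ik}e_ie_k$, where $g_{ik}=u_i^\top(I-P)u_k$. Its mean is $d$, and by (4) its variance is at most

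$$2\sum_{i,k}g_{ik}^2w_iw_k+\sum_ig_{ii}^2Ee_i^4=2d+o_p(1).$$

Thus $\|\xi_1\|^2=d+O_p(d^{1/2}+1)$. It remains to show that $\ell\{\hat\eta(\mathcal M_0)\}\ge F(\xi_0)-o_p(1)$.

*Step 4: the true model.* Apply the preceding steps with $\mathcal M=\mathcal M_0$, by deleting the last $d$ columns of $U$. The value $F(\xi_0)$ is unchanged, and now $\xi_1=0$. Write $\hat\eta(\mathcal M_0)=\eta_0+U\hat t$, and write the penalty in (1) as $\theta^\top S\theta/2$. By (A3), $\|S\|=O_p(1)$ and $\theta_0^\top S\theta_0=O_p(p_R)$.

Comparing (1) at $\hat\theta$ and $\theta_0$, and then using (8) and concavity,

$$\hat\theta^\top S\hat\theta\le\theta_0^\top S\theta_0+2\{\sup F-F(0)\}\le\theta_0^\top S\theta_0+2\|\xi_0\|^2+o_p(1)=O_p(p_R).$$

The score equation is $A(\mathcal M_0)^\top\nabla\ell\{\hat\eta(\mathcal M_0)\}=S\hat\theta$. Together with (3), it gives

$$\|\nabla F(\hat t)\|^2\le\kappa\lambda^{-1}\|S\hat\theta\|^2\le\kappa\lambda^{-1}\|S\|\,\hat\theta^\top S\hat\theta=o_p(1).$$

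Both $\nabla F(\hat t)$ and $\nabla F(\xi_0)$ thus have norm $o_p(1)$. Since $R\ge1$, (7) forces $\|\hat t-\xi_0\|=o_p(1)$. By concavity,

$$F(\xi_0)-F(\hat t)\le\|\nabla F(\hat t)\|\,\|\hat t-\xi_0\|=o_p(1).\qquad\square$$

### S.2 Proof of Lemma 1

The number of candidates is fixed, so we may treat them one at a time.

Suppose $\mathcal M$ is underfitted. Comparing (1) for the true model at $\hat\theta$ and $\theta_0$ gives $\ell\{\hat\eta(\mathcal M_0)\}\ge\ell(\eta_0)-O_p(p_R)$. By concavity and (A5),

$$\begin{aligned}\ell\{\hat\eta(\mathcal M)\}&\le\ell\{\eta_0(\mathcal M)\}+\|\nabla\ell\{\eta_0(\mathcal M)\}\|\,\|\hat\eta(\mathcal M)-\eta_0(\mathcal M)\|\\&=\ell(\eta_0)-Nc(\mathcal M)+o_p(N).\end{aligned}$$

The complexity penalties are $O(\log N+\sum_j\gamma_jn_j)=o(N)$. Hence $\mathrm{QIC}(\mathcal M)-\mathrm{QIC}(\mathcal M_0)\ge2Nc(\mathcal M)+o_p(N)$, which proves the first part.

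Suppose $\mathcal M$ is overfitted, with $q$ extra fixed coefficients and $\nu$ extra random coefficients, so that $d\le q+\nu$. Choose $\delta>0$ such that eventually every $\gamma_j\ge1+\delta$. By Proposition 1,

$$\mathrm{QIC}(\mathcal M)-\mathrm{QIC}(\mathcal M_0)\ge q\log N+\{\delta-o_p(1)\}\nu-O_p(\nu^{1/2}+1).$$

Either $\nu\ge\min_jn_j\to\infty$, or $\nu=0$ and $q\ge1$. In both cases the right side tends to infinity in probability. $\square$

### S.3 Proof of Proposition 2

Both (1) and (2) are equivariant under invertible linear changes of the random effect covariates. In $\mathcal M_1$ we may therefore replace $z$ by $2z-1$, so that $Z_k^\top Z_k=mI$. The vectors $v_k=m^{-1/2}Z_k^\top y$ are then independent $\mathcal N\{0,\mathrm{diag}(m+1,1)\}$. With $\alpha=(m^{1/2}\beta,0)^\top$,

$$-2\ell=K+\sum_k\|v_k-\alpha-m^{1/2}b_k\|^2,$$

where $K$ is free of parameters. Put $T=n^{-1}\sum_kv_{k2}^2$, so that $n^{1/2}(T-1)\to\mathcal N(0,2)$ in distribution. Every fit of $\mathcal M_0$ has $-2\ell\ge K+nT$.

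For $\mathcal M_1$, let

$$\Gamma=m\hat\Sigma,\qquad Q=\Gamma(I+\Gamma)^{-1},\qquad C(\alpha)=n^{-1}\sum_k(v_k-\alpha)(v_k-\alpha)^\top.$$

Maximizing (1) gives $m^{1/2}\hat b_k=Q(v_k-\hat\alpha)$, where $\hat\beta$ minimizes $\mathrm{tr}\{(I+\Gamma)^{-1}C(\alpha)\}$. Writing $\hat C=C(\hat\alpha)$, we obtain

$$\Delta/n\le\gamma-T+\mathrm{tr}\{(I+\Gamma)^{-2}\hat C\}.\tag{9}$$

In case (b), the minimizing property of $\hat\beta$ bounds the trace in (9) by $\|\Gamma^{-1}\|^2\,\mathrm{tr}\,C(0)=O_p(m^{-1})$. Hence $\Delta/n\le1-T+O_p(n^{-1})$, and the claim follows.

In case (a), let $\bar C$ be the centred sample covariance matrix of the $v_k$, with divisor $n$. Then $C(\alpha)\succeq\bar C$ for every $\alpha$. Each of $\bar C_{22}-T$, $\bar C_{12}^2/\bar C_{11}$ and $\bar C_{11}^{-1}$ is $O_p(n^{-1})$, so $\mathrm{tr}\,\bar C^{-1}=T^{-1}+O_p(n^{-1})$. The event

$$\mathcal E=\{\mathrm{tr}\,\bar C^{-1}<1,\ T>1+\gamma\}$$

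therefore has probability tending to $1/2$. On $\mathcal E$, we have $\bar C\succeq(1+x)I$ for some $x>0$.

The update (2) reads $\Gamma\Leftarrow Q+Q\hat CQ$. If the smallest eigenvalue of $\Gamma$ is $t$, then on $\mathcal E$ that of the next iterate is at least

$$\frac{t}{1+t}+\frac{(1+x)t^2}{(1+t)^2}=t+\frac{t^2(x-t)}{(1+t)^2}\ge\min(t,x).$$

For $t>x$, the last inequality holds because the left side is increasing in $t$. The limit $\Gamma$ is consequently non-singular. Since $\Gamma-Q=Q(I+\Gamma)Q$, the fixed point equation gives $I+\Gamma=\hat C$. The trace in (9) is then $\mathrm{tr}\,\hat C^{-1}\le\mathrm{tr}\,\bar C^{-1}<1$, so $\Delta<0$ on $\mathcal E$. $\square$

### S.4 Proof of Proposition 3

The average response at covariate value $z$ in cluster $k$ is $e^{zb_{0k}}G_{k,z}$, where the $G_{k,z}$ are independent averages of $s$ standard exponential variables. Put

$$V_k=(G_{k,1}G_{k,-1})^{1/2},\qquad t_k=b_{0k}+\tfrac12\log(G_{k,1}/G_{k,-1}),\qquad\tau=\beta_1+\beta_2.$$

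Let $\bar G$ and $\bar V$ be the averages of $G_{k,0}$ and $V_k$ over $k$. Then

$$-\frac{\ell}{ns}=\bar Ge^{-\beta_1}+\beta_1+2Be^{-\tau}+2\tau,\qquad B=\frac1n\sum_kV_k\cosh(t_k-b_k)\ge\bar V.$$

Write $B_0$ and $B_1$ for the fitted values of $B$ in $\mathcal M_0$ and $\mathcal M_1$. The fixed effects are unpenalized. Hence $e^{\hat\tau}=e^{\hat\beta_1}=(\bar G+2B_0)/3$ in $\mathcal M_0$, while $e^{\hat\beta_1}=\bar G$ and $e^{\hat\tau}=B_1$ in $\mathcal M_1$. Using $B_0\ge\bar V$ and putting $x=\bar G/\bar V-1$, we find

$$\frac{\log N-\Delta}{2ns}\ge3\log(1+x/3)-\log(1+x)-2\log(B_1/\bar V).\tag{10}$$

Stirling's formula gives $EV_k=1-(4s)^{-1}+O(s^{-2})$. Since $EV_k^2=1$, both $V_k$ and $G_{k,0}$ have variance $O(s^{-1})$. As $n/s\to\infty$, it follows that $x=\{1+o_p(1)\}/(4s)$. The first two terms on the right of (10) therefore sum to

$$x^2/3+O_p(|x|^3)=\{1+o_p(1)\}/(48s^2).$$

To bound the last term, consider either model with working variance $\sigma^2$. The equation for $\hat b_k$ is

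$$2sV_ke^{-\hat\tau}\sinh(t_k-\hat b_k)=\hat b_k/\sigma^2.$$

Thus $\hat b_k$ lies between $0$ and $t_k$. The fitted $B$ is then at most $n^{-1}\sum_kV_k\cosh t_k=O_p(1)$, so $e^{\hat\tau}=O_p(1)$ uniformly in $\sigma^2$. Moreover,

$$|t_k-\hat b_k|\le|\sinh(t_k-\hat b_k)|\le\frac{e^{\hat\tau}|t_k|}{2sV_k\sigma^2}.\tag{11}$$

By Chebyshev's inequality, $n^{-1}\sum_kt_k^2V_k^{-r}=16+o_p(1)$ for $r=0,1,2$. Combining (11) with $\cosh u-1\le(\sinh u)^2/2$ shows that the fitted $B$ satisfies

$$0\le B-\bar V\le\frac{e^{2\hat\tau}\{16+o_p(1)\}}{8s^2\sigma^4}.\tag{12}$$

By (11) and (12), $\hat\tau=o_p(1)$ and $n^{-1}\sum_k\hat b_k^2=16+o_p(1)$, uniformly over $\sigma^2$ bounded away from zero. The other term in (2) is $O_p(s^{-1})$, because $Z_k^\top\hat WZ_k=2se^{2\hat\tau}\cosh(2\hat b_k)\ge2se^{2\hat\tau}$. All updated variances, and so their limit, are therefore $16+o_p(1)$.

Under either choice of variance in the proposition, (12) now gives $2\log(B_1/\bar V)\le\{1+o_p(1)\}/(64s^2)$. Substituting into (10),

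$$\Delta\le\log N-\frac{2n}{s}\Big\{\frac1{48}-\frac1{64}+o_p(1)\Big\}=\log N-\frac{n}{32m}\{1+o_p(1)\},$$

which is negative with probability tending to one. $\square$
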